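\documentclass[3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm D}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\begin{frontmatter}

\title{Sample Complexity of Fixed-Time Inverse-Optimal Control
for Nonlinear Systems with Unknown Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much state information is needed for near-optimal
fixed-time control of a control-affine system with unknown drift. The setting is
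the inverse-optimal design of Vu: the input matrix is known, and a Lyapunov
function with a prescribed decay is given on a compact domain. We keep the
feasibility and small-control conditions of that design, add derivative bounds on
the Lyapunov function, and assume known bounds on $s\ge1$ derivatives of the
dynamics. We construct a controller that extrapolates integral data along the
running trajectory. From every initial state in an interior sublevel set, it keeps
the state in the domain and holds it in a ball of any prescribed radius $\delta$
from the deadline of the known-model design onward. Its cost up to the deadline is
within $\eps$ of the optimum of the inverse-optimal problem for the true plant. It
needs no basis expansion of the drift, no excitation, and no separate learning
period, and it takes $O(\eps^{-1/(2s)}+\log\log(1/\delta))$ state samples before
the deadline. Among deterministic controllers, the first term is optimal in every
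state dimension, and the second is optimal in every dimension at least two. The
largest tolerable measurement error is also determined up to a constant factor,
and the same controller attains it.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A learning controller for a physical plant often has to meet a deadline during its
first and only run. It must then acquire model information while regulating the
state, and its learning errors are charged to its cost. In a networked
implementation, the number and accuracy of its measurements are limited as well.
It is therefore natural to ask what can be guaranteed by a given deadline, and
from how little information.

When the model is known, a two-power Lyapunov decay bounds the settling time
uniformly in the initial state \citep{Polyakov}. Inverse-optimal design supplies a
cost for which a feedback producing this decay is optimal \citep{Freeman,Haddad}.
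When the drift is unknown, integral reinforcement learning (IRL) and integral
concurrent learning work with integrals of measured signals, under persistent or
finite excitation \citep{Vrabie,Modares,Parikh}.

The closest work is \citet{VuA}, which combines these tools. Its main result,
Theorem~4, shows that a moving time integral of the Lyapunov function, together
with the critic error, enters a residual set in fixed time. It assumes a
forward-invariant domain, informative identifier and critic data, and, through its
Proposition~2, a learned policy that stays close to the optimal one. The residual
depends on the approximation errors, the time bound includes a learning period,
and the incurred cost is not estimated. A predefined-time version is given in
\citet{VuB}. The event-triggered version of \citet{VuBachDoan} aims to reduce
communication, and proves practical fixed-time stability without Zeno behavior.

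Other lines of work bear on parts of the question. Regulation-triggered least
squares avoids excitation for linearly parameterized plants \citep{Karafyllis}.
Time-delay and model-free control estimate the current effect of the unknown
dynamics from the recent past \citep{Youcef,Fliess}. On-the-fly control bounds the
suboptimality of myopic or one-step decisions \citep{Ornik,Djeumou}. \citet{Xue}
show that stabilization of Lipschitz uncertainty is impossible if sampling is too
slow. The number of measurements has been studied in episodic continuous-time
learning \citep{Treven,Zhao}, and the number of expert records in Lyapunov-based
control \citep{Koochakzadeh}. To our knowledge, these works do not give matching
bounds on the measurements needed to meet a deadline with nearly optimal cost in
one run.

This paper makes three contributions. They hold under
Assumptions~\ref{as:plant}--\ref{as:growth}, which consist of the feasibility and
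small-control conditions of \citet{VuA}, known derivative bounds on the dynamics,
and derivative bounds on the designer's Lyapunov function. First,
Theorem~\ref{th:upper} strengthens the closed-loop guarantee of \citet{VuA} by
means of a different controller. The excitation and policy-accuracy hypotheses are
removed, confinement to the domain is proved, and the state bound is pointwise with
an arbitrary radius $\delta$. No learning time is added to the deadline, and the
excess cost is at most an arbitrary $\eps$. Second, continuous measurement is
replaced by $O(\eps^{-1/(2s)}+\log\log(1/\delta))$ noisy samples before the
deadline, where $s$ is the smoothness of the drift. The exponent does not involve
the state dimension $n$. Third, Theorem~\ref{th:lower} shows that no deterministic
controller improves the order of the sample count or of the tolerated noise. These
lower bounds hold for every design satisfying the assumptions, except that the
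necessity of the $\log\log$ term is proved only for $n\ge2$.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced operator norm,
and $\dd^i$ is the $i$th derivative. The space $W^{s,\infty}$ consists of functions
whose derivatives of orders $0,\dots,s-1$ are bounded and Lipschitz. Bounds on
$\dd^s$ are understood almost everywhere. The map $\Pi_a$ is the projection onto
the closed ball of radius $a$ about the origin. Positive constants $c,C$ may change
from line to line. They depend only on the fixed data
$g,V_d,R,k_1,k_2,\gamma_1,\gamma_2,\Omega,\Omega_0,s,L,T$ introduced below, and so
may depend on $n$. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{Problem Formulation and Inverse-Optimal Design}

\subsection{Plant and Information Pattern}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^q,\quad x(0)=x_0 .
\end{equation}
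It is to be operated in a compact set $\Omega$ with $0\in\inte\Omega$.

\begin{assumption}[Plant class]\label{as:plant}
An integer $s\ge1$, a number $L>0$, and the matrix $g\in W^{s,\infty}(\R^n)$ are
known. The drift is an unknown member of
\[
\F_s(L):=\{f\in W^{s,\infty}(\R^n;\R^n):\ f(0)=0,\ \
\|\dd^if\|\le L\ \text{ for }0\le i\le s\}.
\]
\end{assumption}

Let $L_g$ be a Lipschitz constant of $g$. Working on all of $\R^n$ is only a
convenience. After a cutoff outside $\Omega$, every locally Lipschitz plant with
$f(0)=0$ satisfies Assumption~\ref{as:plant} with $s=1$ and some $L$.

\begin{definition}[Sampled controller]\label{def:controller}
A sampled controller is a deterministic rule of the following kind. Let $t_0=0$.
At time $t_j$ it receives a vector $y_j$ with $\|y_j-x(t_j)\|\le\eta$. From
$y_0,\dots,y_j$ it selects $t_{j+1}\in(t_j,\infty]$ and a locally square-integrable
input on $[t_j,t_{j+1})$. The instants $t_j$ have no finite accumulation point. A
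\emph{run} is the closed-loop evolution for one drift, one initial state, and one
sequence of measurement errors.
\end{definition}

\subsection{Fixed-Time Optimal Cost}

We recall the construction of \citet[Theorem~2]{VuA}. Let $V_d$ be continuously
differentiable near $\Omega$ and positive definite on $\Omega$. Fix $R=R^\top>0$
and
\[
\alpha(v):=k_1v^{\gamma_1}+k_2v^{(\gamma_2+1)/2},\qquad
k_1,k_2>0,\quad 0<\gamma_1<1<\gamma_2 .
\]

\begin{assumption}[Feasibility]\label{as:feas}
$D_d:=\nabla V_d^\top gR^{-1}g^\top\nabla V_d$ is positive on
$\Omega\setminus\{0\}$.
\end{assumption}

For $x\in\Omega\setminus\{0\}$ and $w\in\R^n$, define
\begin{equation}\label{eq:K}
b:=\frac{R^{-1}g^\top\nabla V_d}{D_d},\qquad
K(x,w):=-b(x)\big[\nabla V_d(x)^\top w+\alpha(V_d(x))\big],\qquad
u_f(x):=K(x,f(x)),
\end{equation}
and put $u_f(0):=0$. Since $\nabla V_d^\top gb=1$,
\begin{equation}\label{eq:decay}
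\nabla V_d(x)^\top\big[w+g(x)K(x,w)\big]=-\alpha(V_d(x))
\qquad\text{for every }w .
\end{equation}
Fix $0<v_0<\min_{\partial\Omega}V_d$, let $v_1$ be the midpoint of $v_0$ and this
minimum, and set $\Omega_i:=\{x\in\Omega:V_d(x)\le v_i\}$. Then
$\Omega_0\subset\Omega_1\subset\inte\Omega$. Initial states lie in $\Omega_0$. By
\eqref{eq:decay}, the settling time of the ideal feedback $u_f$ from $x$ is
\[
\Theta(x):=\int_0^{V_d(x)}\frac{dv}{\alpha(v)}
<T_{\max}:=\frac1{k_1(1-\gamma_1)}+\frac2{k_2(\gamma_2-1)} .
\]
We fix a deadline $T>\max_{\Omega_0}\Theta$. The choice $T=T_{\max}$ is always
allowed, whatever the domain and the drift.

A function $\varphi$ has \emph{order} $d$ if it is locally $W^{s,\infty}$ on
$\inte\Omega\setminus\{0\}$ and satisfies $\|\dd^i\varphi(x)\|\le C\|x\|^{d-i}$
there for $0\le i\le s$.

\begin{assumption}[Growth and regularity]\label{as:growth}
There are $m>1$ and $c_1,c_2,c_3>0$ such that, on $\Omega$,
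\[
c_1\|x\|^m\le V_d(x)\le c_2\|x\|^m,\qquad
\|g(x)^\top\nabla V_d(x)\|\ge c_3\|x\|^{m-1}.
\]
Moreover, $\nabla V_d$ has order $m-1$, and $\kappa:=m(1-\gamma_1)<1$.
\end{assumption}

By compactness, these are the small-control conditions of \citet[Lemma~3]{VuA}
combined with Assumption~\ref{as:feas}, except for the bounds on the derivatives of
$\nabla V_d$. Those bounds are an addition, and every quadratic $V_d$ satisfies
them. Assumptions~\ref{as:plant}--\ref{as:growth} are in force throughout, except
in Proposition~\ref{pr:bare}.

The running cost is that of \citet{VuA} with the identified drift replaced by the
true one:
\[
\ell_f:=L_1u+L_2+u^\top Ru,\qquad
L_1^\top:=-2Ru_f-g^\top\nabla V_d,\qquad
L_2:=u_f^\top Ru_f-\nabla V_d^\top f .
\]
Write $e(t):=u(t)-u_f(x(t))$ for the policy error. Expanding the square gives
$\ell_f+\dot V_d=e^\top Re$ along \eqref{eq:plant}. Hence
\begin{equation}\label{eq:reg}
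\Reg:=\int_0^T\ell_f(x,u)\,dt+V_d(x(T))-V_d(x_0)=\int_0^Te^\top Re\,dt .
\end{equation}
With terminal penalty $V_d$, the optimal cost is therefore $V_d(x_0)$. It is
attained by $u_f$, and $\Reg$ is the excess over this optimum.

\begin{definition}[Control specification]\label{def:spec}
A sampled controller is \emph{$(\eps,\delta,\eta)$-successful with $N$ samples} if
every run with $f\in\F_s(L)$, $x_0\in\Omega_0$, and errors at most $\eta$ has at
most $N$ sampling instants in $[0,T]$ and satisfies
\[
x(t)\in\Omega\ \ (t\ge0),\qquad \|x(t)\|\le\delta\ \ (t\ge T),\qquad \Reg\le\eps .
\]
\end{definition}

The results are expressed through
\begin{equation}\label{eq:rho}
\beta:=\frac1{2s},\qquad
\rho=\rho(\eps,\delta):=\min\big\{\delta,\ \eps,\ \eps^{1/(2-2\kappa)}\big\}.
\end{equation}

\begin{lemma}[Scaling of the optimal feedback]\label{lem:scale}
Uniformly in $f\in\F_s(L)$, the following hold.
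\begin{enumerate}
\item[(i)] $K(x,w)=K_0(x)+K_1(x)w$, where $K_0$ has order $1-\kappa$ and $K_1$ has
order $0$. The drift has order $1$, and both $u_f$ and $G_f:=f+gu_f$ have order
$1-\kappa$.
\item[(ii)] $\Theta$ has order $\kappa$, and $\Theta(x)\asymp\|x\|^\kappa$ on
$\Omega$.
\item[(iii)] $g(0)$ has a right inverse $g_0^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
See \ref{app:scale}.
\end{proof}

The proof of (iii) does not use the added derivative bounds. Full actuation at the
origin is thus already implied by the small-control conditions of \citet{VuA}.

\section{Integral Learning Control from Sampled States}

\subsection{Construction of the Controller}\label{sec:controller}

The feedback \eqref{eq:K} involves the drift only at the current state. It
therefore suffices to predict $t\mapsto f(x(t))$, a function of one variable. Let
$\theta>0$ be a small constant, and write
\[
r_j:=\|y_j\|,\qquad \Delta_j:=t_{j+1}-t_j,\qquad I_j:=[t_j,t_{j+1}],\qquad
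\bar\eta:=\theta^2\eps .
\]
The controller passes through three phases in order. The first two may be empty.

\medskip\noindent\textit{Phase I (until the first sample with $r_j\le\eps$).} Set
\begin{equation}\label{eq:step}
\Delta_j:=\min\{2^j\bar\eta,\ H(r_j)\},\qquad
H(r):=\theta r^\kappa(\eps/r)^\beta .
\end{equation}
For $j<s$, let $p_j:=0$. For $j\ge s$, let $p_j$ be the vector polynomial of degree
at most $s-1$ such that
\begin{equation}\label{eq:data}
\int_{I_i}p_j\,dt=Y_i:=y_{i+1}-y_i-\int_{I_i}g(z_i)u\,dt,\qquad j-s\le i<j .
\end{equation}
It is the derivative of the polynomial of degree at most $s$ that interpolates the
partial sums of these $Y_i$ at $t_{j-s},\dots,t_j$. On $I_j$, apply
\begin{equation}\label{eq:law}
u=K(z_j,w_j),\qquad w_j:=\Pi_{2Lr_j}(p_j),\qquad
\dot z_j=w_j+g(z_j)u,\quad z_j(t_j)=y_j .
\end{equation}

\noindent\textit{Phase II (until the first sample with $r_j\le\rho$).} Set
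$\Delta_j:=r_j^\kappa$ and apply $u=-g_0^+y_j/\Delta_j$.

\medskip\noindent\textit{Phase III (from then on).} Set $\Delta_j:=\theta$ and apply
$u=-g_0^+y_j/\Delta_j$.

\begin{remark}[Origin of the ingredients]
The $Y_i$ are the integral data of \citet{Parikh} and \citet{VuA}, with the
unmeasured state replaced by its prediction. For $s=1$, the estimate is essentially
that of time-delay control \citep{Youcef}. For $s>1$, the extrapolation is of Adams
type \citep{Hairer}. Sampling intervals that scale with a power of the state appear
in \citet{Anta}, and graded meshes are a classical way to treat singularities. The
difficulty here is that the prediction errors alter the trajectory being
extrapolated, while the feedback is not Lipschitz at the origin.
\end{remark}

\subsection{Accuracy of the Drift Prediction}

In Lemmas~\ref{lem:local}--\ref{lem:steer}, we assume $\eta\le\theta^2\rho$, so
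$\eta\le\bar\eta$. The number $\theta$ is sufficiently small in terms of the fixed
data, and $\eps$ is sufficiently small in terms of $\theta$ and the data. Constants
$C$ do not depend on $\theta$, while constants $C_\theta$ may.

Choose $c_0\in(0,1/2]$ such that $B(y):=\{x:\|x-y\|\le c_0\|y\|\}$ lies in
$\inte\Omega$ for all $y\in\Omega_1$. Call a Phase~I step $j$ \emph{proper} if
$y_0,\dots,y_j\in\Omega_1$. Lemma~\ref{lem:phase} will show that every Phase~I step
is proper. Define
\[
E_j:=\Delta_j\sup_{t\in I_j}\|w_j(t)-f(x(t))\|+\bar\eta .
\]

\begin{lemma}[Local error bounds]\label{lem:local}
On a proper step $j$, the law \eqref{eq:law} is well defined. The points $x(t)$,
$z_j(t)$ for $t\in I_j$, and $y_{j+1}$ lie within $C\theta r_j$ of $y_j$, and hence
in $B(y_j)$. On this step,
\begin{equation}\label{eq:local}
\|u\|\le Cr_j^{1-\kappa},\qquad \|x-z_j\|\le2E_j,\qquad \|e\|\le CE_j/\Delta_j .
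\end{equation}
If step $j+1$ is also in Phase~I, then $r_{j+1}/r_j$ and $\Delta_{j+1}/\Delta_j$
lie in $[1/2,2]$.
\end{lemma}

\begin{proof}
Put $r=r_j>\eps$. Then $\Delta_j\le\theta r^\kappa$ and $\eta\le\theta^2r$. On the
convex set $B(y_j)$ we have $\|f\|\le2Lr$. For $x,x'\in B(y_j)$ and
$\|w\|,\|w'\|\le2Lr$, Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:Klip}
\|K(x,w)\|\le Cr^{1-\kappa},\qquad
\|K(x,w)-K(x',w')\|\le Cr^{-\kappa}\|x-x'\|+C\|w-w'\| .
\end{equation}
While $x$ and $z_j$ are in $B(y_j)$, their speeds are thus at most $Cr^{1-\kappa}$,
and they move by at most $C\theta r$. For small $\theta$ they cannot leave the
ball. This proves the location claims, the bound on $u$, and the bound on
$r_{j+1}/r_j$. Since $|\kappa-\beta|<1$, both entries of the minimum in
\eqref{eq:step} change by a factor in $[1/2,2]$, and so does $\Delta_j$.

Let $d=\sup_{I_j}\|x-z_j\|$. Integrating
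$\dot x-\dot z_j=f(x)-w_j+(g(x)-g(z_j))u$ gives $d\le E_j+C\theta d$, so
$d\le2E_j$. Finally, $e=K(z_j,w_j)-K(x,f(x))$. The last bound follows from
\eqref{eq:Klip} and $r^{-\kappa}\le1/\Delta_j$.
\end{proof}

\begin{lemma}[Closed-loop prediction error]\label{lem:pred}
Every proper step satisfies $E_j\le C\Lambda_j$, where
$\Lambda_j:=\theta\Delta_j\sqrt{\eps r_j}+\bar\eta$.
\end{lemma}

\begin{proof}
For $j<s$ we have $w_j=0$ and $\Delta_j\le2^s\bar\eta$, so $E_j\le C\bar\eta$. Let
$j\ge s$, and put
\[
r=r_j,\qquad J=[t_{j-s},t_{j+1}],\qquad S=\sum_{i=j-s}^{j}E_i .
\]
By Lemma~\ref{lem:local}, $r_i\asymp r$, $\Delta_i\asymp\Delta_j$, and
$\Lambda_i\asymp\Lambda_j$ for $j-s\le i\le j$. Also
$|J|\le C\Delta_j\le C\theta r^\kappa$, and $x$ stays within $C\theta r$ of $y_j$
on $J$.

We compare $x$ with the ideal trajectory $\xi$ defined by $\dot\xi=G_f(\xi)$ and
$\xi(t_{j-s})=x(t_{j-s})$. On $B(y_j)$, the field $G_f$ is bounded by
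$Cr^{1-\kappa}$ and has Lipschitz constant $Cr^{-\kappa}$. For small $\theta$, both
curves stay in this ball on $J$. Since $\dot x=G_f(x)+g(x)e$, Gronwall's inequality
and \eqref{eq:local} give
\begin{equation}\label{eq:shadow}
\sup_J\|x-\xi\|\le C\int_J\|e\|\,dt\le CS .
\end{equation}

Set $F_0=f$ and $F_{k+1}=(\dd F_k)G_f$. By the Leibniz rule,
$\|\dd^iF_k(x)\|\le C\|x\|^{1-k\kappa-i}$ for $k\le s-1$ and $i\le s-k$. The
$(s-1)$th time derivative of $f(\xi(t))$ is $F_{s-1}(\xi(t))$, which is therefore
Lipschitz on $J$ with constant $Cr^{1-s\kappa}$. Let $P$ be the Taylor polynomial
of $f(\xi(t))$ of degree $s-1$ at $t_j$. By \eqref{eq:step} and $s\beta=1/2$, its
error on $J$ is at most
\[
Cr(\Delta_j/r^\kappa)^s\le C\theta^s\sqrt{\eps r}.
\]
Together with \eqref{eq:shadow}, this yields
\begin{equation}\label{eq:Q}
\sup_J\|f(x)-P\|\le Q:=C\big(\theta\sqrt{\eps r}+S\big).
\end{equation}

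By \eqref{eq:plant} and \eqref{eq:data}, $Y_i$ differs from
$\int_{I_i}[f(x)+(g(x)-g(z_i))u]\,dt$ by at most $2\eta$. Hence
\[
\Big\|Y_i-\int_{I_i}P\,dt\Big\|\le\Delta_iQ+C\theta E_i+2\bar\eta,
\qquad j-s\le i<j .
\]
The interpolation \eqref{eq:data} reproduces $P$, and its node gaps are comparable
to $\Delta_j$. The derivatives of its Lagrange basis polynomials are thus at most
$C/\Delta_j$ on $J$. It follows that
\[
\Delta_j\sup_J\|p_j-P\|\le C(\Delta_jQ+\theta S+\bar\eta).
\]
Projection does not increase the distance to $f(x(t))$, because
$\|f(x(t))\|\le2Lr$ on $I_j$. Using \eqref{eq:Q} and $\Delta_j\le C\theta$, we
obtain
\[
E_j\le C'(\Lambda_j+\theta S)
\]
with $C'$ independent of $\theta$.

Take $C_*\ge4C'$ large enough to cover the steps $j<s$, and suppose that
$E_i\le C_*\Lambda_i$ for all $i<j$. Then $S\le E_j+CC_*\Lambda_j$. For small
$\theta$, the last display gives $E_j\le C'\Lambda_j+E_j/2+C_*\Lambda_j/4$. Thus
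$E_j\le C_*\Lambda_j$, which closes the induction.
\end{proof}

\section{Fixed-Time Closed-Loop Analysis}

\subsection{Convergence, Cost, and Number of Samples}

\begin{lemma}[Performance of Phase I]\label{lem:phase}
Every Phase~I step is proper. Phase~I has at most $C_\theta\eps^{-\beta}$ steps,
ends by time $\Theta(x_0)+C_\theta\eps^{\kappa/2}$, and contributes at most
$C_\theta\eps$ to $\int\|e\|^2dt$.
\end{lemma}

\begin{proof}
Assume that the phase is nonempty, and put $\Theta_j=\Theta(y_j)$. For small $\eps$
we have $y_0\in\Omega_1$ and $x_0\in B(y_0)$, so
$|\Theta_0-\Theta(x_0)|\le Cr_0^{\kappa-1}\eta\le C\eps^\kappa$.

On a proper step, \eqref{eq:decay} gives $\Theta(z_j(t_{j+1}))=\Theta_j-\Delta_j$.
Moreover, $\|y_{j+1}-z_j(t_{j+1})\|\le3E_j$, and both points are in $B(y_j)$.
Lemmas~\ref{lem:scale} and~\ref{lem:pred} imply
\begin{equation}\label{eq:progress}
\omega_j:=|\Theta_{j+1}-\Theta_j+\Delta_j|\le Cr_j^{\kappa-1}\Lambda_j
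=Cr_j^\kappa\big[\theta\Delta_j(\eps/r_j)^{1/2}+\theta^2\eps/r_j\big].
\end{equation}

Call a proper step \emph{graded} if $\Delta_j=H(r_j)$, and \emph{initial}
otherwise. Since $H(r_{j+1})\le2H(r_j)$, the initial steps precede the graded ones.
Their lengths $2^j\bar\eta$ are bounded by $C$. There are thus at most
$C_\theta\log(1/\eps)$ of them, and their total length is at most $C$. As
$\eps<r_j$ and $\kappa<1$, \eqref{eq:progress} gives
$\omega_j\le C\eps^{\kappa/2}\Delta_j+C\eps^\kappa$. Therefore
\begin{equation}\label{eq:initial}
\sum_{\rm initial}\omega_j\le C_\theta\eps^{\kappa/2}.
\end{equation}
On a graded step, $\bar\eta=\theta\Delta_jr_j^{1-\kappa}(\eps/r_j)^{1-\beta}$. Since
$1-\beta\ge1/2$, we get, for small $\theta$,
\begin{equation}\label{eq:graded}
\Lambda_j\le C\theta\Delta_jr_j^{1-\kappa}(\eps/r_j)^{1/2},\qquad
\omega_j\le C\theta\Delta_j(\eps/r_j)^{1/2}\le\Delta_j/2 .
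\end{equation}

Every proper step therefore satisfies
$\Theta_{j+1}\le\Theta(x_0)+C_\theta\eps^{\kappa/2}$. We also know that
$y_{j+1}\in\Omega$, and $\Theta$ is a strictly increasing function of $V_d$. Hence
$y_{j+1}\in\Omega_1$ for small $\eps$. By induction, all Phase~I steps are proper.

For graded steps, the intervals $[\Theta_{j+1},\Theta_j]$ have disjoint interiors
and lengths at least $\Delta_j/2$. Each point $\tau$ of such an interval satisfies
$\tau\asymp r_j^\kappa$. Consequently, for each fixed $\lambda>-\kappa$,
\begin{equation}\label{eq:sum}
\sum_{\rm graded}\Delta_jr_j^\lambda
\le C\int_0^{T_{\max}}\tau^{\lambda/\kappa}\,d\tau\le C .
\end{equation}
We use \eqref{eq:sum} with three values of $\lambda$.

With $\lambda=\beta-\kappa$, the number of graded steps is
\[
\sum_{\rm graded}\frac{\Delta_j}{H(r_j)}
=\theta^{-1}\eps^{-\beta}\sum_{\rm graded}\Delta_jr_j^{\beta-\kappa}
\le C_\theta\eps^{-\beta}.
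\]
Adding the initial steps proves the count. In particular, the phase ends.

With $\lambda=-\kappa/2$, \eqref{eq:graded} and
$(\eps/r_j)^{1/2}\le(\eps/r_j)^{\kappa/2}$ give
$\sum_{\rm graded}\omega_j\le C\eps^{\kappa/2}$. Since
$\sum\Delta_j\le\Theta_0+\sum\omega_j$, the time bound follows from
\eqref{eq:initial}.

Finally, $\int_{I_j}\|e\|^2dt\le C\Lambda_j^2/\Delta_j$. On a graded step this is at
most $C\eps\Delta_jr_j^{1-2\kappa}$, and \eqref{eq:sum} applies with
$\lambda=1-2\kappa>-\kappa$. On an initial step it is at most
$C(\eps\Delta_j+2^{-j}\bar\eta)$. Both sums are at most $C\eps$.
\end{proof}

\begin{lemma}[Steering near the origin]\label{lem:steer}
Suppose that $0<a\le\eps$, $r_j\le a$, $\eta\le\theta^2a$, and $\Delta_j\le\theta$.
Under the input $u=-g_0^+y_j/\Delta_j$, we have $\|x\|\le2a$ on $I_j$ and
\[
r_{j+1}\le2\eta+Ca(\Delta_j+a)\le a/2 .
\]
\end{lemma}

\begin{proof}
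On $I_j$,
\[
x(t)=\Big(1-\frac{t-t_j}{\Delta_j}\Big)y_j+\big(x(t_j)-y_j\big)
+\int_{t_j}^t\big[f(x)+(g(x)-g(0))u\big]\,d\tau .
\]
While $\|x\|\le2a$, the integral has norm at most $Ca(\Delta_j+a)$. This is at most
$a/4$ for small $\theta$ and $\eps$, and also $2\eta\le a/4$. Hence $\|x\|$ cannot
reach $2a$. Evaluating at $t_{j+1}$ and adding the new measurement error gives the
claim.
\end{proof}

\begin{theorem}[Near-optimal fixed-time convergence from few samples]
\label{th:upper}
Let Assumptions~\ref{as:plant}--\ref{as:growth} hold. There are
$\theta,\eps_0,c,C>0$ with the following property. Let $\eps,\delta\in(0,\eps_0]$
and $\eta\le c\rho(\eps,\delta)$. Run the controller of
Section~\ref{sec:controller} with $\eps$ and $\delta$ reduced by suitable fixed
factors. Then, for all $f\in\F_s(L)$, $x_0\in\Omega_0$, and measurement errors at
most $\eta$:
\begin{enumerate}
\item[(i)] $x(t)\in\Omega$ and $\|u(t)\|\le C$ for all $t\ge0$;
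\item[(ii)] $\|x(t)\|\le\delta$ for all $t\ge\Theta(x_0)+C\eps^{\kappa/2}$, and this
time is less than $T$;
\item[(iii)] $\Reg\le\eps$;
\item[(iv)] at most $C\big(\eps^{-1/(2s)}+\log\log(1/\delta)\big)$ samples are taken
in $[0,T]$, and the sampling period after $T$ is the constant $\theta$.
\end{enumerate}
Statements (i)--(iii) also hold for $\delta=\eta=0$ if the sampling instants are
allowed to accumulate once, with $u=0$ from then on. In that case the state
reaches the origin exactly.
\end{theorem}

\begin{proof}
Fix $\theta$ as required by Lemmas~\ref{lem:local}--\ref{lem:steer}. We first run
the controller with $\eps,\delta$ themselves and $\eta\le\theta^2\rho$. Phase~I is
covered by Lemmas~\ref{lem:local} and~\ref{lem:phase}. During it, the state lies in
the balls $B(y_j)\subset\Omega$ and the input is bounded.

In Phase~II, Lemma~\ref{lem:steer} applies with $a=r_j$, since $\rho<r_j\le\eps$
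and $\eps^\kappa\le\theta$. It gives $r_{j+1}\le r_j/2$ and, for small $\eps$,
\[
r_{j+1}\le2\eta+Cr_j^{1+\kappa}\le\tfrac14\rho+\tfrac14r_j^{1+\kappa/2}.
\]
Thus either $r_{j+1}\le\rho$ or $r_{j+1}\le r_j^{1+\kappa/2}$. The phase therefore
has at most $C\log\log(1/\rho)$ steps. Its duration is
$\sum r_j^\kappa\le C\eps^\kappa$. On each step $\|x\|\le2r_j$ and
$\|u\|+\|u_f(x)\|\le Cr_j^{1-\kappa}$. The contribution to $\int\|e\|^2dt$ is at
most $C\sum r_j^{2-\kappa}\le C\eps$.

Phase~III thus begins by time $\Theta(x_0)+C\eps^{\kappa/2}$, which is less than $T$
for small $\eps$. Lemma~\ref{lem:steer} with $a=\rho$ shows by induction that
$\|x\|\le2\rho$ from then on. Also $\|u\|\le C\rho$ and
$\|e\|^2\le C\rho^{2-2\kappa}\le C\eps$. This phase takes at most $1+T/\theta$
samples in $[0,T]$.

Altogether, $\Reg\le C\eps$ and the final radius is at most $2\delta$. The count
follows from $\log\log(1/\rho)\le C(\eps^{-\beta}+\log\log(1/\delta))$. Replacing
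$(\eps,\delta)$ by $(\eps/C,\delta/2)$ changes $\rho$ by a bounded factor and gives
(i)--(iv).

If $\delta=\eta=0$, then $\rho=0$. Phase~II either reaches $r_j=0$ or has infinitely
many steps with $r_j\to0$. Its duration and cost bounds are unchanged, and $x=0$ at
its end. Since $f(0)=0$ and $f$ is Lipschitz, the zero input keeps the state there.
\end{proof}

\begin{remark}[Relation to the IRL closed-loop theorem]
Theorem~\ref{th:upper} makes no claim about the weight-update laws of \citet{VuA}.
There, the cost is built from an identified drift, and a critic learns the
resulting value function. For the cost $\ell_f$ the value function is the known
$V_d$, so there are no critic weights to learn. The critic error enters the state
estimate of \citet{VuA} through the policy mismatch. Here the mismatch with the
true optimal policy is bounded directly, by \eqref{eq:reg} and (iii), over an
interval that includes the whole learning transient. The price is a known bound $L$
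and the derivative bounds on $V_d$.
\end{remark}

\begin{remark}[Comparison with identification on the whole domain]
Consider any $N_f$ fixed basis functions. Place $N_f+1$ disjoint bumps of height
$cN_f^{-s/n}$ in $\Omega\setminus\{0\}$. Some nonzero combination of the evaluations
at their centers annihilates every basis function. Give each bump the sign of its
coefficient, and use their sum as one component of $f$. Then $f\in\F_s(L)$, and its
uniform approximation error is at least the bump height. By this standard width
argument, a uniform model error of $\sqrt\eps$ over the class requires
$N_f\ge c\eps^{-n/(2s)}$. The finite-excitation condition of \citet{VuA} requires at
least $N_f$ data segments. In (iv), the exponent $n/(2s)$ is replaced by $1/(2s)$.
\end{remark}

If only the state guarantee is wanted, Assumption~\ref{as:growth} can be dropped.

\begin{proposition}[Convergence under feasibility alone]\label{pr:bare}
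Let Assumptions~\ref{as:plant} and~\ref{as:feas} hold with $s=1$. For every
$\delta>0$, there are $\eta>0$ and a periodically sampled controller such that every
run with $f\in\F_1(L)$ and $x_0\in\Omega_0$ stays in $\Omega$ and satisfies
$\|x(t)\|\le\delta$ for $t\ge T$.
\end{proposition}

\begin{proof}
See \ref{app:bare}.
\end{proof}

\subsection{Lower Bounds for Arbitrary Sampled Controllers}

The proofs below construct plants that the controller cannot tell apart. This is
the adversary method of information-based complexity \citep{Traub}; see
\citet{Kacewicz} for initial-value problems. In our setting the data are states of
the controlled plant, so they depend nonlinearly on the drift and on an adaptively
chosen input.

\begin{theorem}[Necessary sampling and sensor accuracy]\label{th:lower}
Let Assumptions~\ref{as:plant}--\ref{as:growth} hold. There are $\eps_0,c,C>0$ such
that, for $\eps,\delta\in(0,\eps_0]$ and $\eta\ge0$, every sampled controller that
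is $(\eps,\delta,\eta)$-successful with $N$ samples satisfies:
\begin{enumerate}
\item[(i)] $N\ge c\,\eps^{-1/(2s)}$;
\item[(ii)] $N\ge c\log\log(1/\delta)$, provided that $n\ge2$;
\item[(iii)] $\eta\le C\min\{\delta,\eps,\eps^{1/(2-2\kappa)}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first record estimates that hold on $[0,T]$ in every run of a successful
controller. From \eqref{eq:reg} and $\dot V_d=-\alpha(V_d)+\nabla V_d^\top ge$,
\begin{equation}\label{eq:small}
\|e\|_{L^2}+\|e\|_{L^1}\le C\sqrt\eps,\qquad V_d(x(t))\le V_d(x_0)+C\sqrt\eps .
\end{equation}
In particular, $x(t)\in\Omega_1$ for small $\eps$. Since
$\|u_f(x)\|\le C\|x\|^{1-\kappa}$,
\begin{equation}\label{eq:energy}
\|u\|_{L^2}+\|u\|_{L^1}
\le C\sqrt\eps+C\big(V_d(x_0)+\sqrt\eps\big)^{(1-\kappa)/m}\le C .
\end{equation}
At almost every time with $x\ne0$,
\begin{equation}\label{eq:clock}
\Big|\frac{d}{dt}\Theta(x)+1\Big|\le C\|x\|^{\kappa-1}\|e\| .
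\end{equation}
We write $u_0$ for the feedback $u_f$ with $f=0$. In (i) and (ii), all measurements
are exact.

\medskip\noindent\emph{(i) A drift hidden between samples.}
Fix $x_0\in\Omega_0\setminus\{0\}$ and put $\tau=\Theta(x_0)<T$. Let
$\bar x,u,\bar e$ be the state, input, and policy error of the run with $f=0$.
Applying \eqref{eq:small} and \eqref{eq:clock} in the region $\Theta\ge\tau/4$ gives,
for small $\eps$,
\begin{equation}\label{eq:ref}
|\Theta(\bar x(t))-\tau+t|\le C\sqrt\eps\quad(0\le t\le\tau/2),\qquad
\Theta(\bar x(t))\le\tau/2+C\sqrt\eps\quad(\tau/2\le t\le T).
\end{equation}
Let $\mu\in(0,1)$ be a small constant, and take $\eps$ small in terms of $\mu$. The
constants below do not depend on $\mu$. Set
\[
M=\lfloor\mu\eps^{-\beta}\rfloor,\qquad h=\frac{\tau}{2M},\qquad
\sigma(x)=\frac{\tau-\Theta(x)}h .
\]
Then $h\to0$ as $\eps\to0$, and $\sqrt\eps\le\eps^\beta\le C\mu h$. Suppose that
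$N\le M/2$. At least $M/2$ of the cells $[kh,(k+1)h]$, $0\le k<M$, then have no
sampling instant in their interior. Call these cells free.

Fix a smooth $\varphi\ge0$ with support in $(1/8,3/8)$ and integral one. For a free
cell $k$, let $\nu_k$ be the unit vector along $\nabla V_d(\bar x(kh))$. For
$\|\zeta-\nu_k\|\le1$, define
\[
f_{k,\zeta}(x)=a\big[\varphi(\sigma(x)-k)\,\nu_k
-\varphi(\sigma(x)-k-\tfrac12)\,\zeta\big],\qquad a=c_4h^s,
\]
on $\Omega$, and extend it by zero. Its support lies in
$\{x\in\Omega:\tau/2\le\Theta\le\tau\}$, a compact subset of
$\inte\Omega\setminus\{0\}$. Hence $\|\dd^if_{k,\zeta}\|\le Cah^{-i}$ for $i\le s$,
and $f_{k,\zeta}\in\F_s(L)$ for a small fixed $c_4\le1$. On the support we have
$k+1/8<\sigma<k+7/8$, so different cells give disjoint supports.

We choose $\zeta$ so that the second bump cancels the displacement caused by the
first. On the cell, let $x_\zeta$ solve $\dot x=f_{k,\zeta}(x)+g(x)u$ from
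$\bar x(kh)$, with the reference input $u$. The integral of $\|u\|$ over the cell is
at most $Ch+C\sqrt\eps\le Ch$. Gronwall's inequality and \eqref{eq:ref} give
\begin{equation}\label{eq:cell}
\|x_\zeta-\bar x\|\le Cah,\qquad |\sigma(x_\zeta(t))-t/h|\le C(\mu+h).
\end{equation}
Integrate the difference of the two differential equations over the cell. The term
containing $g$ is at most $Cah^2$. By \eqref{eq:cell}, each of the two bump profiles
has time integral $h(1+O(\mu+h))$. Thus
\[
\Psi(\zeta):=\frac{(x_\zeta-\bar x)((k+1)h)}{ah}=\nu_k-\zeta+O(\mu+h)
\]
uniformly in $\zeta$. For small $\mu$ and $h$, the continuous map
$\zeta\mapsto\zeta+\Psi(\zeta)$ sends the closed unit ball about $\nu_k$ into itself.
Brouwer's fixed-point theorem gives $\zeta_k$ with $\Psi(\zeta_k)=0$.

Let $f=\sum_{\rm free}f_{k,\zeta_k}\in\F_s(L)$. Let $x=x_{\zeta_k}$ on the free cells
and $x=\bar x$ elsewhere on $[0,T]$. This curve is continuous. By \eqref{eq:ref} and
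\eqref{eq:cell}, $|\sigma(x(t))-t/h|<1/8$ for $t\le\tau/2$, and
$\sigma(x(t))>M-1/8$ afterward. So $x$ meets the support of $f_{k,\zeta_k}$ only
during cell $k$, and it solves \eqref{eq:plant} with drift $f$ and input $u$. It
agrees with $\bar x$ at every sampling instant in $[0,T]$. By induction over the
samples, $(x,u)$ is the run of the controller on $f$ up to time $T$.

The policy error of this run is
\[
e=\bar e+\big[u_0(\bar x)-u_0(x)\big]+b(x)\nabla V_d(x)^\top f(x).
\]
The bracket has norm at most $Cah$. On the first half of a free cell, only the
first bump is active. There $x$ is within $Ch$ of $\bar x(kh)$, so
$\nabla V_d(x)^\top\nu_k\ge c$. Also $\|b\|\ge c$, because $\nabla V_d^\top gb=1$. By
\eqref{eq:cell}, the integral of $\varphi(\sigma(x)-k)^2$ over this half cell is at
least $ch$. Summing over the free cells shows that the last term has $L^2$ norm at
least $ca$.

Applying \eqref{eq:small} to both runs gives $ca\le C\sqrt\eps+Cah$, so
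$a\le C\sqrt\eps$ for small $h$. However, $a=c_4h^s\ge c\mu^{-s}\sqrt\eps$. This is a
contradiction for small fixed $\mu$. Therefore $N>M/2\ge c\eps^{-\beta}$.

\medskip\noindent\emph{(ii) A drift that deflects each approach to the origin.}
By \eqref{eq:energy}, we can fix $x_0\in\Omega_0$ with $0<\|x_0\|\le1/2$ and reduce
$\eps_0$ so that every run from $x_0$ satisfies
\begin{equation}\label{eq:tiny}
\|u\|_{L^2(0,T)}\le1,\qquad L_g\|u\|_{L^1(0,T)}\le1/10 .
\end{equation}
Put $L'=\min\{L,1/(10T)\}$, $\varrho_0=\|x_0\|$, and
$\varrho_{k+1}=c_5\varrho_k^{2s+6}$, where $c_5\le1/4$ is chosen below. Then
$\varrho_k\le2^{-k-1}$. We construct drifts $f_k\in\F_s((1-2^{-k})L')$ whose runs
satisfy
\begin{equation}\label{eq:avoid}
\|x(t)\|\ge\varrho_k\qquad\text{for }0\le t\le\min\{t_k,T\}.
\end{equation}
Here $t_k$ refers to the run on $f_k$, and $t_k=\infty$ if that sample is never
taken. Start with $f_0=0$.

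Given $f_k$, write $\varrho=\varrho_k$ and $\varrho'=\varrho_{k+1}$. If $t_k\ge T$,
take $f_{k+1}=f_k$. Otherwise, let $\chi:\R^n\to[0,1]$ be a fixed smooth function
supported in $\{1/4<\|x\|<1\}$ and equal to one on $\{1/2\le\|x\|\le3/4\}$. Consider
\[
f^\zeta(x)=f_k(x)+\chi(x/\varrho)\,\zeta,\qquad \|\zeta\|\le c_6\varrho^{s+1}.
\]
For a small fixed $c_6$, the added term and its derivatives up to order $s$ are
bounded by $L'\varrho$. Thus $f^\zeta\in\F_s((1-2^{-k-1})L')$. By \eqref{eq:avoid},
the runs $x^\zeta$ on these drifts coincide up to $t_k$. They therefore share the
instant $t_{k+1}$ and the input on $[0,t_*]$, where $t_*=\min\{t_{k+1},T\}$.

Suppose that every $x^\zeta$ enters $\{\|x\|<\varrho'\}$ during $[0,t_*]$. All these
curves have speed at most $C(1+\|u\|)$. Divide $[0,t_*]$ by at most $C/\varrho'$ grid
points so that no curve moves more than $\varrho'$ between neighboring points. The
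parameter ball is then covered by the sets
\[
Z_t=\{\zeta:\|x^\zeta(t)\|\le2\varrho'\},\qquad t\text{ a grid point}.
\]

Take $\zeta,\zeta'\in Z_t$. Since $2\varrho'\le\varrho/2$, the curve $x^\zeta$ has
crossed the shell $\varrho/2\le\|x\|\le3\varrho/4$ by time $t$. By \eqref{eq:tiny}, a
crossing of duration $d\le T$ satisfies $\varrho/4\le C(d+\sqrt d)\le C\sqrt d$.
Hence
\[
X:=\int_0^t\chi(x^\zeta/\varrho)\,d\tau\ge c\varrho^2 .
\]
The difference $w=x^\zeta-x^{\zeta'}$ satisfies $w(0)=0$ and
\[
\dot w=\chi(x^\zeta/\varrho)(\zeta-\zeta')
+\big[f^{\zeta'}(x^\zeta)-f^{\zeta'}(x^{\zeta'})\big]
+\big[g(x^\zeta)-g(x^{\zeta'})\big]u .
\]
Let $W=\sup_{[0,t]}\|w\|$. The norms of the last two terms have total integral at
most $W/5$. It follows that $W\le\frac54X\|\zeta-\zeta'\|$, and then that
$\|w(t)\|\ge\frac34X\|\zeta-\zeta'\|$. Since $\|w(t)\|\le4\varrho'$, the diameter of
$Z_t$ is at most $C\varrho'/\varrho^2$.

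Comparing volumes gives
\[
\varrho^{n(s+1)}\le\frac C{\varrho'}\Big(\frac{\varrho'}{\varrho^2}\Big)^n,
\qquad\text{so}\qquad
\varrho'\ge c\varrho^{(s+3)n/(n-1)}\ge c\varrho^{2s+6},
\]
where we used $n\ge2$. The constant is independent of $k$ and $c_5$. Choosing $c_5$
smaller gives a contradiction. Some $f^\zeta$ can therefore serve as $f_{k+1}$.

The run on $f_N$ has at most $N$ samples in $[0,T]$, so $t_N>T$. By
\eqref{eq:avoid},
\[
\delta\ge\|x(T)\|\ge\varrho_N\ge\exp\big(-C(2s+6)^N\big).
\]
For small $\delta$, this proves (ii).

\medskip\noindent\emph{(iii) States and drifts hidden by noise.}
Success at one noise level implies success at all smaller levels. It is thus enough
to prove the bound for $0<\eta\le\eta_0$, with $\eta_0$ a small constant. Larger
$\eta$ are then excluded by taking $C\eps_0<\eta_0$.

Let $(\bar x,u)$ be the error-free run with $f=0$ and $x_0=0$. Let $x'$ be the
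response of the same plant to the same input from an initial state of norm $c\eta$.
By \eqref{eq:energy} and Gronwall's inequality in both time directions, we can
choose $c,c'>0$ such that
\[
c'\eta\le\|x'(t)-\bar x(t)\|\le\eta\qquad(0\le t\le T).
\]
Thus $x'$ is also a run on $[0,T]$, with measurement errors $\bar x(t_j)-x'(t_j)$.
Evaluating at $T$ gives $c'\eta\le2\delta$.

At each time, one of the two curves has norm at least $c'\eta/2$. It then satisfies
$\Theta>\tau_\eta:=c''\eta^\kappa$ for a suitable $c''>0$. Along either curve,
integrate the derivative of $\max\{\Theta,\tau_\eta\}$ using \eqref{eq:small} and
\eqref{eq:clock}. This shows that the time spent in $\{\Theta>\tau_\eta\}$ is at most
$C\eta^\kappa+C\eta^{\kappa-1}\sqrt\eps$. Hence
\[
T\le C\eta^\kappa+C\eta^{\kappa-1}\sqrt\eps .
\]
For small $\eta_0$ the first term is at most $T/2$, so
$\eta\le C\eps^{1/(2-2\kappa)}$.

Finally, fix $x_0\in\Omega_0\setminus\{0\}$ and $f\in\F_s(L)$ with
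$\nabla V_d(x_0)^\top f(x_0)\ne0$. Then $u_f(x_0)\ne u_0(x_0)$. Let $(\bar x,u)$ now
be the error-free run from $x_0$ with zero drift, and let $x'$ be the response to
$u$ from $x_0$ with drift $f$. We have $\|x'-\bar x\|\le Ct\le\eta$ for $t\le c\eta$.
On this interval, $x'$ is therefore the beginning of a run with the same
measurements. By \eqref{eq:energy}, both curves stay within $C\sqrt\eta$ of $x_0$
there. For small $\eta_0$, the two policy errors thus differ in norm by
$\|u_f(x')-u_0(\bar x)\|\ge c$. Squaring, integrating over $[0,c\eta]$, and using
\eqref{eq:small} gives $\eta\le C\eps$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the following statement.

\begin{corollary}[Sample complexity]\label{cor}
Let Assumptions~\ref{as:plant}--\ref{as:growth} hold, let $n\ge2$, and let
$\eps,\delta>0$ be sufficiently small. If $\eta\le c\rho(\eps,\delta)$, the least $N$
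for which an $(\eps,\delta,\eta)$-successful controller exists satisfies
\[
N\asymp\eps^{-1/(2s)}+\log\log(1/\delta).
\]
If $\eta>C\rho(\eps,\delta)$, no such controller exists for any $N$.
\end{corollary}

\section{Example}

We specialize the results analytically to the three-state system simulated in
\citet{VuA}. There $g=R=I_3$, $V_d=\|x\|^2/2$, $k_1=0.8$, $k_2=0.6$, $\gamma_1=3/4$,
and $\gamma_2=2$. Let $\Omega_0$ and $\Omega$ be the balls of radii $2.2$ and $3$, so
that $\Omega_0$ contains the five initial states used there.
Assumptions~\ref{as:feas} and~\ref{as:growth} hold with $m=2$ and $\kappa=1/2$. The
drift is smooth and vanishes at the origin. After a cutoff, it satisfies
Assumption~\ref{as:plant} for each $s$ with a suitable $L$.

For this design, $T_{\max}=25/3$ and $\rho=\min\{\eps,\delta\}$.
Theorem~\ref{th:upper} gives $\|x(t)\|\le\delta$ for all $t\ge25/3$, with excess cost
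at most $\eps$. The entry time exceeds the ideal settling time by at most
$O(\eps^{1/4})$. With a Lipschitz bound on the drift,
$O(\eps^{-1/2}+\log\log(1/\delta))$ samples suffice. With a bound on two
derivatives, the first term drops to $\eps^{-1/4}$. By Corollary~\ref{cor}, both
counts are of optimal order over the respective drift classes, and the largest
tolerable sensor error is of order $\min\{\eps,\delta\}$.

\section{Conclusion}

Under Assumptions~\ref{as:plant}--\ref{as:growth}, the deadline of a fixed-time
inverse-optimal design can be met to any accuracy, at nearly optimal cost, without
identifying the drift on the domain. For deterministic sampled controllers, the
required sensor accuracy is determined up to constants in every dimension, and the
required number of samples is determined up to constants for $n\ge2$. The necessity
of the $\log\log$ term for scalar plants remains open, as do the corresponding
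questions for randomized controllers and for plants that are underactuated at the
origin.

\appendix

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Orders add under multiplication, by the Leibniz rule. Since $\Omega$ is bounded, a
function of order $d$ also has every smaller order. If a scalar $\varphi$ has order
$d$ and $\varphi\ge c\|x\|^d$, the chain rule shows that $\varphi^\lambda$ has order
$\lambda d$ for every real $\lambda$.

The functions $g$, $f$, and $V_d$ have orders $0$, $1$, and $m$. The function $D_d$
has order $2m-2$ and is at least $c\|x\|^{2m-2}$, so $b$ has order $1-m$. Also,
$\alpha(V_d)$ has order $m\gamma_1=m-\kappa$ and is at least $c\|x\|^{m-\kappa}$.
Part (i) follows from $K_0=-b\,\alpha(V_d)$ and $K_1=-b\nabla V_d^\top$.

On the bounded range of $V_d$ we have $\alpha(v)\asymp v^{\gamma_1}$. Hence
$\Theta\asymp V_d^{1-\gamma_1}\asymp\|x\|^\kappa$. The gradient
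$\nabla\Theta=\nabla V_d/\alpha(V_d)$ has order $\kappa-1$, which proves (ii).

For (iii), suppose that $g(0)^\top\nu=0$ for a unit vector $\nu$. For $\lambda>0$,
let $x_\lambda$ minimize $V_d(x)-\lambda\nu^\top x$ over $\Omega$. The minimum is
negative because $m>1$. Thus $x_\lambda\ne0$ and $c_1\|x_\lambda\|^{m-1}<\lambda$. As
$\lambda\to0$, the point $x_\lambda$ tends to zero and becomes interior, so
$\nabla V_d(x_\lambda)=\lambda\nu$. In particular, $\lambda\le C\|x_\lambda\|^{m-1}$.
Therefore
\[
c_3\|x_\lambda\|^{m-1}\le\lambda\|g(x_\lambda)^\top\nu\|
\le\lambda L_g\|x_\lambda\|\le C\|x_\lambda\|^m,
\]
which is impossible for small $\lambda$. Hence $g(0)$ has rank $n$. \qed

\section{Proof of Proposition~\ref{pr:bare}}\label{app:bare}

Choose $v\in(0,v_0/2)$ such that $x\in\Omega$ and $V_d(x)\le2v$ imply
$\|x\|\le\delta$. Sample with period $\Delta$ and take $\eta=\Delta^2$. Set $w_0=0$
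and
\[
w_j=\Pi_L\Big(\frac{y_j-y_{j-1}}\Delta-g(y_{j-1})U_{j-1}\Big),\qquad j\ge1 .
\]
On $I_j$, apply the constant input $U_j=K(y_j,w_j)$ if $y_j\in\Omega$ and
$V_d(y_j)\ge v$, and $U_j=0$ otherwise. The estimates below are for $\Delta\to0$ with
$v$ fixed, and they are uniform over all runs.

The map $K$ is bounded and uniformly continuous on the compact set
$\{x\in\Omega:V_d\ge v\}\times\{\|w\|\le L\}$. The inputs are therefore bounded
independently of $\Delta$, and the state moves by $O(\Delta)$ per step. Integrating
\eqref{eq:plant} over $I_{j-1}$ and using $\|f\|\le L$ gives
$w_j-f(x(t))=O(\Delta)$ on $I_j$ for $j\ge1$.

Suppose that $t\ge\Delta$, $x(t)\in\Omega_1$, and $V_d(x(t))\ge2v$. For small $\Delta$,
the current sample lies in $\Omega$ and has $V_d(y_j)\ge v$. Thus $e(t)=o(1)$ and
\[
\frac d{dt}\Theta(x(t))\le-1+o(1).
\]
On the first step, $V_d(x)\le v_0+O(\Delta)$. It follows that the state never leaves
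$\Omega_1$. It lies in $\{V_d\le2v\}$ at all times after $\Theta(x_0)+o(1)$, which is
less than $T$ for small $\Delta$. \qed

\end{document}
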